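# When Ritter's Step Size Condition Can Be Omitted from a Variable Metric Method

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ritter proved that a class of variable metric methods, indexed here by one parameter $c$, converges globally on convex $C^2$ functions with a bounded level set. He used a line search of Wolfe type and one additional step size condition. We show that this condition can be omitted if and only if $c<0$ or $c=\infty$ (the BFGS method).

For every $c>0$, including the symmetric rank one update, the method can fail on a convex $C^\infty$ function although its matrices are positive definite and its line search errors lie below any prescribed positive sequence. For $c=0$ (the DFP method), quadratic interpolation followed by any fixed number of Newton steps fails on a suitable strictly convex polynomial in two variables, from an open set of initial data. With suitably chosen, asymptotically exact strong Wolfe steps, the DFP method fails on a strictly convex quartic. Degree four is the least possible.

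AMS (MOS) Subject Classification: 90C30, 90C53

Key Words: Variable metric method, global convergence, line search, counterexample.

**SIGNIFICANCE AND EXPLANATION**

With exact line searches, the methods considered here all produce the same points. One might therefore expect an accurate line search to make each of them reliable. We determine the methods for which an ordinary line search is enough. Each of the others can approach a wrong answer on a convex problem while its line searches become more and more accurate.

## 1. Introduction

A variable metric method minimizes a function $F$ by searching along directions $-H_j\nabla F(x_j)$ and correcting the matrix $H_j$ after each step. Powell [11] proved that the DFP method with exact line searches converges for convex $C^2$ functions with a bounded level set. Dixon's theorem [4] carries this over to the other members of the Broyden class.

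For inexact searches, Powell [12] showed that the Wolfe conditions suffice for the BFGS method. Ritter [13] extended the argument to a class of updates with parameters $\beta_1,\beta_2$. His Condition 2 is a line search of Wolfe type which, except for the BFGS method, prefers the step given by one quadratic interpolation. His Condition 1 is an additional test involving the updated matrix. He introduced it because two estimates in Powell's proof did not appear to be available for any other member of the class.

Byrd, Nocedal and Yuan [2] later showed that the Wolfe conditions suffice in the restricted Broyden class if the weight of the DFP update stays away from one. This does not settle the question for Ritter's methods, since for fixed $\beta_1,\beta_2$ the weight depends on the step and can approach one. Liu and Han [8] treated a different update which can approach the DFP update. Updates outside the restricted class were studied by Byrd, Liu and Nocedal [1].

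Counterexamples for nonconvex functions were given by Mascarenhas [10] and Dai [3], the latter with a polynomial. The closest earlier work is that of Liu, Wang, Wen, Yuan and Zhang [9]. They showed that the DFP method with strong Wolfe steps can fail on a uniformly convex function with a Hölder continuous Hessian matrix. Their function and step sizes are constructed for one trajectory, which winds around a circle. They also proved that, in two variables, failure is impossible for uniformly convex functions with a locally Lipschitz Hessian matrix.

In this paper we determine all members of Ritter's class for which Condition 1 can be omitted. Section 2 collects identities for the updates. Section 3 proves convergence for $\beta_1\ne0$, $\beta_1\beta_2\ge0$ by a variant of the trace and determinant argument of [12] and [2]. Section 4 gives counterexamples for $\beta_1\beta_2<0$. As in [9] and [10], the iterates there are chosen before the function. Section 5 treats the DFP method by showing that a rescaled iteration is trapped near an attracting cycle. This gives polynomials, prescribed line search procedures and open sets of initial data.

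None of our examples is uniformly convex. For the polynomials this is unavoidable by [9], and their Hessian matrices are singular at only one point.

## 2. Basic properties of the updates

A prime denotes the transpose of a vector, and $g_j=\nabla F(x_j)$. Starting from $x_0$ and a symmetric positive definite $H_0$, let

$$s_j=H_jg_j,\quad v_j=-\sigma_js_j,\quad x_{j+1}=x_j+v_j,\quad y_j=g_{j+1}-g_j,\quad e_j=v_j'y_j,$$

where $\sigma_j>0$. We consider runs with $g_j\neq0$ for all $j$. With $c=-\beta_1/\beta_2$, formula (2.5) of [13] becomes

$$H_{j+1}=H_j-\frac{(H_jy_j-cv_j)(H_jy_j-cv_j)'}{y_j'H_jy_j-ce_j}+(1-c)\frac{v_jv_j'}{e_j}. \tag{2.1}$$

The values $c=0,\ 1,\ -1$ give the DFP update, the symmetric rank one update and Hoshino's update [7]. The limit $c=\infty$ is the BFGS update. In every case $H_{j+1}y_j=v_j$.

We measure the line search error by $\tau_j=g_{j+1}'s_j/g_j's_j$. For $\tau_j<1$ we put

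$$\theta_j=\frac{g_{j+1}'v_j}{e_j}=\frac{-\tau_j}{1-\tau_j},\qquad \alpha_j=\frac{\sigma_j}{1-\tau_j},$$

$$w_{j+1}=g_{j+1}-\theta_jy_j,\qquad W_{j+1}=w_{j+1}'H_{j+1}w_{j+1}.$$

Ritter's hypotheses can now be stated as follows.

**Assumption 1.** $F$ is convex, $S_0=\{x\mid F(x)\le F(x_0)\}$ is bounded, and $F$ is $C^2$ on a convex open set containing $S_0$.

**Condition 1.** With $\gamma_j=W_{j+1}/w_{j+1}'H_jw_{j+1}$, the numbers

$$(1-\gamma_j)\left(\frac{\|w_{j+1}\|^2}{W_{j+1}}-\frac{\|g_{j+1}\|^2}{g_{j+1}'s_{j+1}}\right)$$

are bounded above.

**Condition 2.** For constants $0<\gamma<\gamma^*<1$ with $\gamma<\frac12$,

i) $\tau_j\le\gamma^*$;

ii) $F(x_{j+1})\le F(x_j)-\gamma\min\{\sigma_j,\sigma_j^+\}\,g_j's_j$, where $\sigma_j^+$ is the least positive solution of $F(x_j-\sigma s_j)=F(x_j)-\gamma\sigma g_j's_j$;

iii) $\sigma_j=\sigma_j^*$ whenever this value is acceptable. Here $\sigma_j^*=1$ for $c=\infty$, and otherwise

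$$\sigma_j^*=\frac{g_j's_j}{2\,(F(x_j-s_j)-F(x_j)+g_j's_j)}.$$

Theorem 2 of [13] states that these hypotheses imply $g_j\to0$, provided the matrices remain positive definite. The steps in our examples will satisfy the strong Wolfe conditions

$$|\tau_j|\le\gamma^*,\qquad F(x_{j+1})\le F(x_j)-\gamma\sigma_jg_j's_j, \tag{2.2}$$

which imply i) and ii).

**Lemma 1.** Let $H_j$ be positive definite, $\tau_j<1$ and $b_j=w_{j+1}'H_jw_{j+1}/g_j's_j$. Then

$$1+b_j=\frac{(g_j's_j)(y_j'H_jy_j)}{(s_j'y_j)^2},\qquad \theta_j^2e_j=\tau_j^2\alpha_j\,g_j's_j. \tag{2.3}$$

If $1+b_j-c\alpha_j\ne0$, then (2.1) is defined and

$$W_{j+1}=g_j's_j\,\frac{b_j(1-c\alpha_j)}{1+b_j-c\alpha_j}. \tag{2.4}$$

*Proof:* Omit the index $j$ and write $w=w_{j+1}$, $q=g's$. We have $y=(1-\tau)(w-g)$ and $w'Hg=w'v=0$. Hence

$$s'y=-(1-\tau)q,\quad y'Hy=(1-\tau)^2(1+b)q,\quad w'Hy=(1-\tau)bq,\quad e=(1-\tau)^2\alpha q.$$

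This gives (2.3). By (2.1), $W_{j+1}=bq-b^2q/(1+b-c\alpha)$, which is (2.4). ∎

For vectors in the plane let $[p,q]=p_1q_2-p_2q_1$.

**Lemma 2.** In two variables, let $H_j$ be symmetric with $H_jy_{j-1}=v_{j-1}$. Suppose $e_{j-1}>0$ and $[y_{j-1},g_j]\ne0$. Define $n_j$ by $n_j'y_{j-1}=0$ and $n_j'g_j=1$. Then

$$H_j=\frac{v_{j-1}v_{j-1}'}{e_{j-1}}+W_jn_jn_j',\quad s_j=\theta_{j-1}v_{j-1}+W_jn_j,\quad g_j's_j=\theta_{j-1}^2e_{j-1}+W_j, \tag{2.5}$$

and $H_j$ is positive definite if and only if $W_j>0$. If in addition $W_j>0$, $c=0$, $\tau_j<1$ and $[y_j,g_j]\neq0$, then

$$\frac{W_j}{W_{j+1}}=(1+\theta_{j-1}\nu_j)^2+\frac{W_j\nu_j^2}{e_{j-1}},\qquad \nu_j=\frac{[y_{j-1},y_j]}{[y_j,g_j]}. \tag{2.6}$$

*Proof:* The symmetric matrix $H_j-v_{j-1}v_{j-1}'/e_{j-1}$ annihilates $y_{j-1}$, so it is a multiple of $n_jn_j'$. The multiple is $W_j$ because $v_{j-1}'w_j=0$ and $n_j'w_j=1$. Since $v_{j-1}$ and $n_j$ are independent, the first assertions follow.

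For $c=0$, Lemma 1 shows that $W_{j+1}\,y_j'H_jy_j$ is the Gram determinant of $g_j,y_j$ in the inner product defined by $H_j$. We have $y_j=\mu(y_{j-1}+\nu_jg_j)$ for some $\mu\neq0$. By (2.5), the Gram determinant is $\mu^2e_{j-1}W_j$, and

$$y_j'H_jy_j=\mu^2\big(e_{j-1}(1+\theta_{j-1}\nu_j)^2+W_j\nu_j^2\big).$$

Division gives (2.6). ∎

The representation in (2.5) is the planar case of (2.15) in [13]. The number $W_j$ is also central to [9], where it is called $Q_k$.

## 3. Convergence for negative parameters

**Theorem 1.** Let $c<0$ or $c=\infty$. If Assumption 1 and parts i), ii) of Condition 2 hold, then $g_j\to0$ and every cluster point of $\{x_j\}$ minimizes $F$.

*Proof:* Put $\beta=-1/c\ge0$ and $B_j=H_j^{-1}$. By Lemmas 1 to 3 of [13], the matrices are positive definite, $0<\gamma_j\le1$, and

$$\det B_{j+1}=\frac{\det B_j}{\gamma_j\alpha_j}\ge\frac{\det B_j}{\alpha_j}. \tag{3.1}$$

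We have $B_jv_j=-\sigma_jg_j$ and $v_j'B_jv_j=\alpha_je_j$. Inversion of (2.1) gives

$$B_{j+1}=B_j-\frac{(B_jv_j+\beta y_j)(B_jv_j+\beta y_j)'}{(\alpha_j+\beta)e_j}+(1+\beta)\frac{y_jy_j'}{e_j}.$$

Let $\Lambda$ bound the norm of the Hessian matrix on $S_0$. Convexity gives $\|y_j\|^2\le\Lambda e_j$. Take traces and use

$$\|B_jv_j\|^2\le2\|B_jv_j+\beta y_j\|^2+2\beta^2\Lambda e_j.$$

It follows that, for a constant $C$ and all $k\ge1$,

$$\operatorname{tr}B_k\le Ck,\qquad \sum_{j<k}\frac{\alpha_j^2}{\alpha_j+\beta}\cdot\frac{(1-\tau_j)\|g_j\|^2}{\sigma_jg_j's_j}=\sum_{j<k}\frac{\|B_jv_j\|^2}{(\alpha_j+\beta)e_j}\le Ck. \tag{3.2}$$

Let $p_j=s_j/\|s_j\|$. By i) and the definition of $\sigma_j^+$, both $\|v_j\|$ and $\|\sigma_j^+s_j\|$ are at least $(1-\gamma^*)g_j'p_j/\Lambda$. Therefore ii) implies

$$\sum_j(g_j'p_j)^2<\infty. \tag{3.3}$$

Since $S_0$ is bounded, $\sigma_jg_j's_j=\|v_j\|\,g_j'p_j\to0$.

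Suppose that $\|g_j\|$ is bounded away from zero. The second factor in the first sum of (3.2) then tends to infinity, so $k^{-1}\sum_{j<k}\alpha_j^2/(\alpha_j+\beta)\to0$. The function $\alpha^2/(\alpha+\beta)$ is convex and increasing. Hence $\bar\alpha_k=k^{-1}\sum_{j<k}\alpha_j\to0$. By (3.1) and the inequality of the means,

$$\det B_k\ge\bar\alpha_k^{-k}\det B_0.$$

This contradicts $\det B_k\le(Ck)^n$, where $n$ is the number of variables.

Thus a subsequence of $\{x_j\}$ converges to a minimizer. Since $F(x_j)$ decreases, every cluster point is a minimizer, and $g_j\to0$. ∎

## 4. Failure for positive parameters

Let $0<c<\infty$ and write $x=(\xi,\eta)'$. We first give conditions under which the method follows prescribed data on a function $\eta+f(\xi)$.

Consider positive sequences $\tau_j<1$, $\alpha_j\ne1/c$, $b_j$, $R_j$, $D_j$ with $b_0=R_0=1$, $D_0=2$ and

$$\frac1{b_{j+1}}=\tau_j^2\alpha_j\Big(\frac1{b_j}+\frac1{1-c\alpha_j}\Big),\quad R_{j+1}=\tau_j\alpha_jR_j,\quad D_{j+1}=(1+b_{j+1})\tau_jD_j. \tag{4.1}$$

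Put

$$\Delta_j=(1-\tau_j)\alpha_jR_j,\quad Y_j=(1-\tau_j)D_j,\quad \lambda_j=R_j/\Delta_j,\quad \xi_j=\sum_{i<j}\Delta_i.$$

**Lemma 3.** Let $f$ be a convex $C^\infty$ function with $f'(0)=-1$. Suppose that the functions $\phi_j(\zeta)=(\Delta_j/Y_j)f''(\xi_j+\Delta_j\zeta)$ satisfy

$$\int_0^1\phi_j\,d\zeta=1,\qquad \int_0^{\lambda_j}(\lambda_j-\zeta)\phi_j\,d\zeta=\frac{\lambda_j^2}{2(1-\tau_j)},\qquad \int_0^1\zeta\phi_j\,d\zeta\ge\gamma. \tag{4.2}$$

Apply (2.1) to $F=\eta+f(\xi)$ with $x_0=0$, $H_0=I$ and $\sigma_j=\sigma_j^*$. Then every $H_j$ is defined and positive definite, $x_j$ has first coordinate $\xi_j$, the line search errors are the given $\tau_j$, and the second inequality in (2.2) holds.

*Proof:* We add to the induction hypothesis the relations

$$(s_j)_1=-R_j,\qquad g_j's_j=D_jR_j,\qquad (H_j)_{11}=(1+b_j)R_j/D_j. \tag{4.3}$$

They hold for $j=0$.

The second equation in (4.2) gives $\sigma_j^*=\Delta_j/R_j$, so the next point has first coordinate $\xi_{j+1}$. The first equation gives $y_j=(Y_j,0)'$. Consequently $\tau_j$ and $\alpha_j$ have the meaning they had in Section 2. By (2.3), so does $b_j$.

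Lemma 1 and (4.1) now show that the update is defined and that $W_{j+1}=b_{j+1}\theta_j^2e_j>0$. Here $e_j=Y_j\Delta_j$ and $n_{j+1}=(0,1)'$. Lemma 2 therefore gives positive definiteness and (4.3) for $j+1$. Finally,

$$F(x_j)-F(x_{j+1})=D_j\Delta_j-Y_j\Delta_j\int_0^1(1-\zeta)\phi_j\,d\zeta\ge\gamma D_j\Delta_j=\gamma\sigma_jg_j's_j.\qquad∎$$

The construction alternates two kinds of step. At odd steps $\alpha_j$ is just below $1/c$, which makes $W_{j+1}$ very small. At even steps the curvature drops, which allows $f$ to be smooth at the limit point.

**Theorem 2.** Let $0<c<\infty$ and $0<\gamma<\frac12$, and let $\{\bar\tau_j\}$ be any sequence of positive numbers. There is a convex $C^\infty$ function of two variables with bounded level sets on which the method (2.1), with $x_0=0$, $H_0=I$ and $\sigma_j=\sigma_j^*$ for all $j$, has the following properties.

i) Every $H_j$ is defined and positive definite.

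ii) $0<\tau_j\le\bar\tau_j$ and $F(x_{j+1})\le F(x_j)-\gamma\sigma_jg_j's_j$ for all $j$.

iii) $\{x_j\}$ converges to a point at which $\nabla F\ne0$.

*Proof:* We first choose three nonnegative $C^\infty$ functions with compact support. Write $J(\psi)=\int_0^c(c-\zeta)\psi\,d\zeta$.

- The function $\chi\le1$ is supported in $[-\frac18,\frac18]$ and equals one on $[0,\frac1{16}]$.
- The function $\chi_0$ is supported in $(\frac34,1)$, has integral one, and satisfies $J(\chi_0)<c^2/2$. This is possible because $\max\{c-1,0\}<c^2/2$.
- The function $\chi_1$ is supported in $(0,1)\cup(1,\infty)$ and satisfies $\int_0^1\chi_1\,d\zeta=1$, $\int_0^1\zeta\chi_1\,d\zeta>\gamma$ and $J(\chi_1)>c^2/2$.

To obtain $\chi_1$ for $c\le1$, take $\gamma<\tilde\gamma<\frac12$ and place mass $1-\tilde\gamma$ near $0$ and mass $\tilde\gamma$ near $1$. For $c>1$, add to $\chi_0$ a large bump supported in $(1,c)$. Fix $0<\epsilon\le\frac14$ such that $\chi_1$ vanishes on $[1,1+3\epsilon]$.

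Next we choose the sequences. For every $j$ we require

$$\tau_j\le\bar\tau_j,\qquad \tau_j/(1-\tau_j)\le\epsilon\min\{1,c\}.$$

Fix the $\tau_j$ with even index in advance. For even $j$ we shall have

$$b_j=1,\qquad c\alpha_j\ge3,\qquad (1-\tau_j)\alpha_j\ge16,\qquad \tau_j^2\alpha_j\ge2. \tag{4.4}$$

These relations give $0<b_{j+1}\le1$ and $\lambda_j\le\frac1{16}$. They hold for $j=0$ if $\alpha_0$ is large.

For odd $j$, once $\tau_j$ is chosen, let $\alpha_j$ be the unique number in $(0,1/c)$ for which (4.1) gives $b_{j+1}=1$. Then define $\alpha_{j+1}$ by $\Delta_{j+1}=\epsilon\Delta_j$. As $\tau_j\to0$,

$$\alpha_j\to1/c,\qquad \lambda_j\to c,\qquad \alpha_{j+1}\to\infty.$$

For small $\tau_j$ we therefore have $\lambda_j\le2c$, and (4.4) holds for $j+1$. All such choices satisfy

$$\Delta_{j+1}\le\epsilon\Delta_j,\qquad R_{j+1}\le\epsilon\Delta_j,\qquad Y_{j+1}\le\tfrac52\tau_jY_j\le\tfrac12Y_j\qquad(j\ge0). \tag{4.5}$$

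Since $\lambda_j\le2c$ for odd $j$, each $\Delta_i$ has a positive lower bound independent of the odd tolerances. By decreasing these tolerances in turn, we can also ensure that

$$Y_i\le(\Delta_i)^i\qquad(i\ge2). \tag{4.6}$$

One further smallness requirement on the odd tolerances is imposed below.

Define $f$ by $f(0)=0$, $f'(0)=-1$ and

$$f''(\xi)=\sum_j\frac{Y_j}{\Delta_j}\,\psi_j\Big(\frac{\xi-\xi_j}{\Delta_j}\Big),\qquad \psi_j=\begin{cases}\chi/(1-\tau_j)+a_j\chi_0,&j\text{ even},\\ a_j\chi_0+\tilde a_j\chi_1,&j\text{ odd},\end{cases}$$

with coefficients in $[0,1]$. By (4.5) and (4.6), the series and all its derivatives converge uniformly. Thus $f$ is convex and $C^\infty$. By (4.5) and the choice of $\epsilon$, the terms with index less than $j$ do not contribute to (4.2).

For even $j$ the later terms do not contribute either. The first equation in (4.2) determines $a_j\in[\frac34,1]$. The second holds because $\lambda_j\le\frac1{16}$, and the third integral is at least $\frac9{16}$.

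For odd $j$, (4.5) shows that the later terms contribute total mass at most $C\tau_j$ to $\phi_j$, whatever their coefficients. Here $C$ depends only on $\chi_1$. As $\tau_j\to0$, the two equations in (4.2) therefore tend, uniformly in the later data, to

$$a_j+\tilde a_j=1,\qquad a_jJ(\chi_0)+\tilde a_jJ(\chi_1)=c^2/2.$$

This system is nonsingular. Its solution lies in $(0,1)^2$ and gives strict inequality in the last part of (4.2). We take $\tau_j$ so small that (4.2) can be solved in $[0,1]^2$ for every choice of the later data.

For each $k$ we can now satisfy (4.2) for all $j\le k$ by solving backwards from $k$. A diagonal subsequence of these coefficient sequences converges. By uniform convergence of the series, its limit satisfies (4.2) for all $j$.

Lemma 3 gives i) and ii) for the function $\eta+f(\xi)$. By (4.3), $s_j=R_j\,(-1,\,D_j+f'(\xi_j))'$. The numbers $D_j+f'(\xi_j)$ are bounded, so $\{x_j\}$ converges and the points $x_j-s_j$ are bounded. Add a nonnegative convex $C^\infty$ function which vanishes on a large ball containing all these points and grows faster than linearly. The run is unchanged, the level sets become bounded, and $\partial F/\partial\eta=1$ at the limit. ∎

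## 5. Failure of the DFP method

Let $c=0$. The factor $1-c\alpha_j$ in (2.4) can no longer be made small. We use instead the accumulated effect of the term $\theta_{j-1}\nu_j$ in (2.6).

**Assumption 2.** $F$ is a convex polynomial, and

$$F(\eta^\ell X,\eta)=f_0(\eta)+a\eta^MX+\eta^N\big(\tfrac12X^2+\eta\varphi(X)+\eta^2P(X,\eta)\big). \tag{5.1}$$

Here $f_0,\varphi,P$ are polynomials with $f_0(0)=0$ and $f_0'(0)=1$. The integers $\ell,r\ge1$, $N$ and $M$ satisfy $N\ge2r+4$ and $M=N-r-1>\ell$.

It follows that $\nabla F(0)=(0,1)'$. We write $\rho=\varphi'$ and $A=(M-\ell)a$. For small $t>0$ we introduce the *coordinates at level $t$* by

$$\xi=t^\ell X,\qquad \eta=t+t^NZ-\frac{at^M}{f_0'(t)}X,\qquad \hat F(X,Z)=t^{-N}\big(F(\xi,\eta)-f_0(t)\big).$$

The method is invariant under this change when $H_j$ is transformed accordingly. The numbers $\sigma_j^*,\tau_j,\theta_j,\nu_j$ are unchanged, while $e_j$ and $W_j$ are multiplied by $t^{-N}$.

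**Lemma 4.** There are a constant $k$ and a number $A_t=A+O(t)$, both independent of $X$ and $Z$, such that

$$\hat F=f_0'(t)Z+\tfrac12(1+kt)X^2+t\varphi(X)+O(t^2), \tag{5.2}$$

$$\partial\hat F/\partial Z=f_0'(t)+t^{M-1}\big(A_tX+O(t^2)\big). \tag{5.3}$$

The estimates are uniform for bounded $(X,Z)$ and may be differentiated in $X$ and $Z$.

*Proof:* Let $h=\eta-t=O(t^M)$. Since $M\ge4$, we have $\eta/t=1+O(t^3)$. The last term of (5.1) therefore contributes $\frac12X^2+t\varphi(X)+O(t^2)$ to $\hat F$. The other two terms are

$$f_0(\eta)+a\xi\eta^{M-\ell}=f_0(t)+f_0'(t)t^NZ+At^{M-1}Xh+O(h^2).$$

Because $2M-N\ge2$, this gives (5.2).

Next,

$$\partial\hat F/\partial Z=\partial F/\partial\eta=f_0'(t)+f_0''(t)h+At^{M-1}X+O(t^{N-1}).$$

Substituting for $h$ and using $N-1\ge M+1$ gives (5.3). Each remainder is the stated power of $t$ times a function that is smooth in $(X,Z,t)$ up to $t=0$, so it may be differentiated. ∎

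Fix an open square $\Omega$ about the origin on which $\partial F/\partial\eta\ge\frac12$. For iterates with small positive function values, define $t_j>0$ and the scaled variables by

$$f_0(t_j)=F(x_j),\quad X_j=\frac{\xi_j}{t_j^\ell},\quad \Delta_j=X_{j+1}-X_j,\quad \theta_{j-1}=\frac{t_j^rU_j}{\Delta_{j-1}},\quad W_j=t_j^{N+r}L_j.$$

Let $\mathcal K$ be a compact set of quadruples $(X,Y,U,L)$ with $X\ne Y$, $U\ne0$, $L>0$ and $|L/U|\le3$. We call iteration $j$ *regular* if

- $x_{j-1},x_j\in\Omega$ and $0<F(x_{j-1})-F(x_j)<5t_j^N$;
- $H_jy_{j-1}=v_{j-1}$;
- $(X_{j-1},X_j,U_j,L_j)\in\mathcal K$.

In the next two lemmas, $t=t_j$ is sufficiently small and all vectors are expressed in the coordinates at level $t$. The estimates are uniform over regular iterations.

**Lemma 5.** At a regular iteration the search line is a graph over the $X$ axis with bounded slope. The restriction $\Phi(X)$ of $\hat F$ to this line satisfies, for bounded $X$,

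$$\Phi'(X_j)=\frac{L_j}{U_j}+O(t),\quad \Phi''=1+kt+t\rho'+O(t^2),\quad \Phi'''=t\rho''+O(t^2). \tag{5.4}$$

Put $\bar X=X_j-L_j/U_j$. After the step $\sigma_j^*$ and $m\ge0$ further Newton steps for the equation $\Phi'=0$, the value of $\Phi'$ is

$$t^{2^{m+1}-1}\big(u_m(X_j,\bar X)+O(t)\big),$$

where

$$u_0(X,Y)=\rho(Y)-\rho(X)-\rho'(X)(Y-X),\qquad u_m=\big(\tfrac12\rho''(Y)\big)^{2^m-1}u_0^{2^m}.$$

*Proof:* Since $t_{j-1}/t=1+O(t^{N-1})$, the first coordinate of $x_{j-1}$ is $X_{j-1}+O(t^{N-1})$. At $x_{j-1}$ and $x_j$ the values of $\hat F$ and of $\hat F(X,0)$ are bounded. As $\partial\hat F/\partial Z\ge\frac12$ in $\Omega$, their second coordinates are bounded too.

Lemma 4 now gives

$$e_{j-1}=\Delta_{j-1}^2+O(t),\qquad [y_{j-1},g_j]=\Delta_{j-1}+O(t),\qquad n_j=(0,1)'+O(t).$$

By (2.5), $s_j=t^r(U_j+O(t),\,O(1))'$ and $g_j's_j=t^r(L_j+O(t))$. This proves the assertion on the slope and, with (5.2), the relations (5.4).

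By Taylor's theorem, the step $\sigma_j^*$ leads to $X^*=X_j-\Phi'(X_j)/\Phi''(\tilde X)$ for some $\tilde X=X_j+O(t^r)$. Thus $X^*=\bar X+O(t)$ and

$$\Phi'(X^*)=\int_{X_j}^{X^*}\big(\Phi''(X)-\Phi''(\tilde X)\big)\,dX=t\,u_0(X_j,\bar X)+O(t^2).$$

A Newton step from a point with residual $d=O(t)$ moves by $O(t)$ and leaves the residual $\frac t2(\rho''(\bar X)+O(t))d^2$. The last assertion follows by induction. ∎

We say that the steps have *error function* $u$ if $u(X,Y,L)$ is $C^1$ near the relevant arguments and, at regular iterations, the value of $\Phi'$ at $x_{j+1}$ is $t^r(u(X_j,\bar X,L_j)+O(t))$. Write $\kappa_j=(\rho(X_{j+1})-\rho(X_j))/\Delta_j$.

**Lemma 6.** If iteration $j$ is regular and the steps have error function $u$, then

$$X_{j+1}=\bar X+O(t),\qquad U_{j+1}=u(X_j,\bar X,L_j)+O(t), \tag{5.5}$$

$$t_{j+1}=t-t^N\big(\tfrac12\Delta_j^2+O(t)\big), \tag{5.6}$$

$$\log\frac{L_{j+1}}{L_j}=t^{N-1}\Big(\frac{N+r}2\Delta_j^2-2AU_j(\kappa_{j-1}-\kappa_j)+O(t)\Big). \tag{5.7}$$

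Moreover $\sigma_j>0$, $\tau_j=O(t^r)$ and $F(x_j)-F(x_{j+1})=(\frac12+O(t))\,\sigma_jg_j's_j$. Iteration $j+1$ is regular if its quadruple lies in $\mathcal K$.

*Proof:* By (5.4) and convexity, the new point has first coordinate $\bar X+O(t)$. Hence $\sigma_j=t^{-r}(L_j/U_j^2+O(t))$ and $\Phi'(X_j)=-(\bar X-X_j)+O(t)$. The function $\hat F$ decreases by $\frac12(\bar X-X_j)^2+O(t)$, which is at most $\frac92+O(t)$. Also, $\theta_j$ is the final value of $\Phi'$ divided by the increment of $\Phi'$ over the step. These facts give all assertions except (5.7).

For $i=j-1,j$, Lemma 4 shows that $y_i$ is the product of a scalar $\Delta_i+O(t^{N-1})$ and a vector

$$\big(1+kt+t\kappa_i+O(t^2),\ \ t^{M-1}(A_t+O(t^2))\big)'.$$

The terms of order $t^{M-1}$ cancel in $[y_{j-1},y_j]$, and $[y_j,g_j]=\Delta_j+O(t)$. Therefore

$$\nu_j=t^M\Delta_{j-1}\big(A(\kappa_{j-1}-\kappa_j)+O(t)\big).$$

Since $M+r=N-1$, formula (2.6) yields

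$$\log(W_{j+1}/W_j)=-2AU_j(\kappa_{j-1}-\kappa_j)\,t^{N-1}+O(t^N).$$

Together with (5.6), this is (5.7). ∎

Thus $L_j$ changes slowly, while the $X_j$ nearly obey the recurrence

$$X_{i+1}=X_i-L/U_i,\qquad U_i=u(X_{i-1},X_i,L). \tag{5.8}$$

Suppose that for some $L=L_*>0$ this recurrence has the cycle

$$(X_0,X_1,X_2)=(-1,0,1),\qquad(\Delta_0,\Delta_1,\Delta_2)=(1,1,-2). \tag{5.9}$$

We call the cycle *attracting* if the derivative of the three-step map has spectral radius less than one. It then continues to a $C^1$ family of cycles for $L$ near $L_*$. On these cycles, with indices modulo three, define

$$V(L)=\sum_i\Delta_i^2,\qquad S(L)=\sum_iU_i(\kappa_{i-1}-\kappa_i),\qquad \Gamma=\frac{N+r}2V-2AS.$$

The following lemma is an averaging argument of the usual kind for slowly varying maps.

**Lemma 7.** Let Assumption 2 hold and let the steps have error function $u$. Suppose that (5.9) is attracting, $\Gamma(L_*)=0$ and $\Gamma'(L_*)<0$. For any $0<\gamma<\frac12$ and $\gamma^*>0$ there are $x_0$ and a positive definite $H_0$ such that (2.2) holds for all $j$, $\tau_j\to0$ and $x_j\to0$.

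The same is true for all nearby initial data if the first three step sizes depend continuously on these data.

*Proof:* Consider the map

$$(X,Y,U)\mapsto\big(Y,\ Y-L/U,\ u(Y,Y-L/U,L)\big).$$

Let $\Psi_L$ be its third iterate, and let $p(L)=(X_2,X_0,U_0)$ be the fixed point given by the cycle. The eigenvalues of its derivative are zero and those belonging to (5.8). In a suitable norm there is therefore a $q<1$ such that

$$\|\Psi_L(p)-p(L)\|\le q\|p-p(L)\|$$

for $(p,L)$ near $(p(L_*),L_*)$.

Take for $\mathcal K$ a small compact neighborhood of the three quadruples of the cycle. Let $\Gamma(p,L)$ be the sum of the leading terms in the bracket of (5.7) over three steps of the above map, starting from $p$. Then $\Gamma(p(L),L)=\Gamma(L)$. Choose first $\epsilon_1$ and then $\epsilon_2$ so small that $(L-L_*)\Gamma(p,L)<0$ on the compact set

$$\epsilon_1/2\le|L-L_*|\le\epsilon_1,\qquad \|p-p(L)\|\le\epsilon_2.$$

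We also take them so small that, for $|L-L_*|\le\epsilon_1$ and $\|p-p(L)\|\le\epsilon_2$, the contraction estimate holds and the three steps stay in the interior of $\mathcal K$.

Put $p_j=(X_{j-1},X_j,U_j)$ and suppose that iteration $j$ is regular with

$$0<t_j<\bar t,\qquad |L_j-L_*|<\epsilon_1,\qquad \|p_j-p(L_j)\|<\epsilon_2. \tag{5.10}$$

For small $\bar t$, Lemma 6 can be applied three times. It gives

$$\|p_{j+3}-p(L_{j+3})\|\le q\epsilon_2+O(t_j),\qquad \log\frac{L_{j+3}}{L_j}=t_j^{N-1}\big(\Gamma(p_j,L_j)+O(t_j)\big).$$

Thus $L$ changes by less than $\epsilon_1/2$, and it moves towards $L_*$ whenever $|L_j-L_*|\ge\epsilon_1/2$. Hence iteration $j+3$ is regular and satisfies (5.10).

By induction all later iterations are regular. The $|\Delta_j|$ are bounded away from zero, so (5.6) forces $t_j\to0$. Consequently $x_j\to0$ and $\tau_j\to0$. For small $\bar t$, Lemma 6 also gives (2.2) with strict inequalities.

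It remains to start the process. In the coordinates at a small level $t$, let $x_0$ be the point with $X=-1$ and $\hat F=0$. By (5.2), there is a line through $x_0$ with bounded slope along which $d\hat F/dX=-t^rL_*$ at $x_0$. Let $x_{-1}$ be its point with $X=1$, so that $\hat F(x_{-1})=2+O(t)$. Define $H_0$ by (2.5) with $L_0=L_*$. Then $p_0=p(L_*)+O(t)$, so iteration $0$ is regular and satisfies (5.10).

For nearby initial data, the first three steps still satisfy (2.2) by continuity. Iteration $3$ is still regular and satisfies (5.10). This proves the last assertion. ∎

We next show that any polynomial $\rho$ and any $A$ are compatible with convexity.

**Lemma 8.** Let $N$ be even, $N\ge2r+6$ and $\deg\varphi\le N/2+2$. For every sufficiently large $K$, the polynomial

$$F=\eta+\tfrac12\eta^2+a\xi\eta^{N-r-2}+\tfrac12\xi^2\eta^{N-2}+\eta^{N+1}\varphi(\xi/\eta)+K\|x\|^{N+2} \tag{5.11}$$

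has bounded level sets and a positive definite Hessian matrix at every $x\ne0$. It satisfies Assumption 2 with $\ell=1$.

*Proof:* Let $G$ be the Hessian matrix of (5.11) without its last term. The last term adds at least $K\|x\|^NI$.

By the bound on $\deg\varphi$,

$$G_{11}\ge\eta^{N-2}-C|\eta|^{N/2-1}\|x\|^{N/2}\ge-C^2\|x\|^N.$$

In a small disc about the origin, independent of $K$, we have $G_{22}\ge\frac12$ and $G_{12}^2=O(\|x\|^{2N-2r-6})=O(\|x\|^N)$. Thus $G+K\|x\|^NI$ is positive definite in the punctured disc when $K$ is large. Outside the disc, $\|G\|=O(\|x\|^N)$ and the same conclusion holds.

The last term of (5.11) dominates at infinity, and (5.1) follows by substitution. ∎

**Theorem 3.** Let $m\ge0$. Consider the DFP method whose line search takes the step $\sigma_j^*$ and then $m$ Newton steps along the search line. There is a polynomial $F$ in two variables with the following properties.

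i) $F$ has bounded level sets, its Hessian matrix is positive definite at every $x\neq0$, and $\nabla F(0)=(0,1)'$.

ii) For any $0<\gamma<\frac12$ and $\gamma^*>0$ there is a nonempty open set of initial data $(x_0,H_0)$, with $H_0$ positive definite, for which (2.2) holds for all $j$, $\tau_j\to0$ and $x_j\to0$.

For $m\ge1$ the degree can be taken to be $2^{m+2}+14$. For $m=0$ one can take, with $K$ sufficiently large,

$$F=\eta+\tfrac12\eta^2+\tfrac{11}{448}\xi\eta^7+\tfrac12\xi^2\eta^8+\tfrac74\xi^4\eta^7+\tfrac{17}5\xi^5\eta^6-\tfrac12\xi^6\eta^5-\tfrac{13}7\xi^7\eta^4+K(\xi^2+\eta^2)^6.$$

*Proof:* Put $r=2^{m+1}-1$. By Lemma 5, the steps have error function $u_m$. It suffices to find $\rho$ and $L_*$ for which (5.9) is an attracting cycle and

$$S>0,\qquad S'/S>V'/V\qquad\text{at }L_*. \tag{5.12}$$

Indeed, the choice $A=(N+r)V(L_*)/(4S(L_*))$ then gives $\Gamma(L_*)=0$ and $\Gamma'(L_*)<0$, so Lemmas 7 and 8 apply. Below, $\delta$ denotes a first variation, $\delta_i=\delta X_i$ and $\lambda=\delta L/L$. Note that $V(L_*)=6$.

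First let $m=0$. Take $L_*=16$ and $\rho=7X^3+17X^4-3X^5-13X^6$. The values on the cycle are as follows.

| $i$ | $X_i$ | $\rho$ | $\rho'$ | $\rho''$ | $U_i$ | $\kappa_i$ |
|---|---|---|---|---|---|---|
| 0 | $-1$ | $0$ | $16$ | $-168$ | $-16$ | $0$ |
| 1 | $0$ | $0$ | $0$ | $0$ | $-16$ | $8$ |
| 2 | $1$ | $8$ | $-4$ | $-204$ | $8$ | $4$ |

Thus (5.9) solves (5.8), and $S=96$. Since $\partial u_0/\partial X=-\rho''(X)(Y-X)$ and $\partial u_0/\partial Y=\rho'(Y)-\rho'(X)$,

$$\delta U_1=168\delta_0-16\delta_1,\qquad \delta U_2=-4\delta_2,\qquad \delta U_3=-408\delta_2+20\delta_3.$$

The linearization of (5.8) is therefore

$$\delta_2=\tfrac{21}2\delta_0+\lambda,\qquad \delta_3=-2\lambda,\qquad \delta_4=\tfrac94\delta_3-\tfrac{51}2\delta_2+\lambda.$$

For $\lambda=0$ the map $(\delta_0,\delta_1)\mapsto(\delta_3,\delta_4)$ is nilpotent, so the cycle is attracting. For $\lambda=1$ the periodic solution is

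$$(\delta_0,\delta_1,\delta_2)=(-2,\ \tfrac{1013}2,\ -20).$$

We have $\delta\kappa_1=8\delta_1-12\delta_2$ and $\delta\kappa_2=-6\delta_0-4\delta_2$. Hence

$$\delta S=24(\delta\kappa_1-\delta\kappa_2)+4\delta U_0-8\delta U_1+4\delta U_2=-1120\delta_0+320\delta_1-1840\delta_2>0,$$

while $\delta V=6(\delta_2-\delta_0)<0$. This proves (5.12). With $N=10$ we obtain $A=\frac{11}{64}$ and $a=A/7=\frac{11}{448}$, which gives the displayed polynomial.

Now let $m\ge1$ and let $L_*>0$ be small. At the three points of the cycle prescribe

$$\rho(X_i)=X_i^2,\qquad \rho'(X_i)=2X_i,\qquad \rho''(X_i)=2k_i,$$

where $k_i\neq0$ is the real solution of

$$k_i^{2^m-1}\Delta_{i-1}^{2^{m+1}}=-L_*/\Delta_i.$$

Then $u_0(X_{i-1},X_i)=\Delta_{i-1}^2$, and (5.9) solves (5.8). The derivative $\partial\log|u_m|/\partial Y$ contains the term $(2^m-1)\rho'''(Y)/\rho''(Y)$. We can therefore prescribe $\rho'''(X_i)$ so that this derivative equals $1/\Delta_i$ at $(X_{i-1},X_i)$. Hermite interpolation supplies a polynomial $\rho$ of degree at most $11$ with these data.

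The linearization of (5.8) becomes

$$\delta_{i+1}=2^{m+1}k_{i-1}\frac{\Delta_i}{\Delta_{i-1}}\,\delta_{i-1}+\Delta_i\lambda.$$

As $L_*\to0$, all $k_i$ tend to zero. The cycle is therefore attracting for small $L_*$. For $\lambda=1$, the periodic variations $(\delta\Delta_0,\delta\Delta_1,\delta\Delta_2)$ tend to $(3,0,-3)$.

The values and first variations of the $\kappa_i$ involve only $\rho$ and $\rho'$ at the three points. Since $U_i=-L/\Delta_i$, we may compute $S$ and $\delta S$ from the expression valid for $\rho=X^2$, namely

$$S=L\Big(3+\sum_i\frac{\Delta_{i-1}}{\Delta_i}\Big). \tag{5.13}$$

This gives $S=\frac32L_*$ and, as $L_*\to0$,

$$\frac{\delta S}S\to1+\frac{3+3+\frac34}{3/2}=\frac{11}2,\qquad \frac{\delta V}V\to\frac{18}6=3.$$

Hence (5.12) holds for small $L_*$. Lemma 8 applies with $N=2^{m+2}+12$. ∎

The matrices $H_0$ constructed in Lemma 7 are ill conditioned. A linear change of variables turns any one of them into the identity and preserves the degree of $F$.

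If the steps may be chosen freely subject to (2.2), a much lower degree suffices.

**Theorem 4.** The quartic

$$F=\eta+\tfrac12\eta^2+\tfrac18\xi\eta^2+\tfrac12\xi^2\eta^2+\tfrac13\xi^3\eta+\xi^4+\eta^4$$

has property i) of Theorem 3. For any $0<\gamma<\frac12$ and $0<\gamma^*<1$, and for all initial data in some nonempty open set, there are step sizes satisfying (2.2) with $\tau_j\to0$ for which the DFP iterates converge to $0$.

In contrast, DFP steps satisfying (2.2) give $g_j\to0$ under Assumption 1 if there is only one variable, or if $F$ is a polynomial of degree less than four.

*Proof:* The quartic part is positive definite, so the level sets are bounded. The entries of the Hessian matrix satisfy

$$G_{11}=12\xi^2+2\xi\eta+\eta^2\ge10\xi^2+\tfrac12\eta^2,$$

$$G_{22}=1+\tfrac14\xi+\xi^2+12\eta^2\ge\tfrac12+\tfrac12\xi^2+12\eta^2,$$

$$G_{12}^2=(\tfrac14\eta+2\xi\eta+\xi^2)^2\le\tfrac3{16}\eta^2+12\xi^2\eta^2+3\xi^4.$$

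Thus $G_{11}G_{22}\ge\frac14\eta^2+120\xi^2\eta^2+5\xi^4>G_{12}^2$ for $x\ne0$. Assumption 2 holds with $\ell=2$, $r=1$, $N=6$, $\rho=X^2$ and $A=\frac14$.

For $Y$ near a point of the cycle (5.9), let $Y^+$ be the next point of that cycle, and put $u(X,Y,L)=-L/(Y^+-Y)$. At a regular iteration choose the step at which $\Phi'=t\,u(X_j,\bar X,L_j)$. Such a step exists by (5.4).

The recurrence (5.8) becomes $X_{i+1}=X_i^+$. Its cycle is attracting and independent of $L$. By (5.13), $\Gamma(L)=21-\frac34L$, so Lemma 7 applies with $L_*=28$. For nearby initial data we keep the first three step sizes fixed.

For the last assertion, note that (3.3) does not depend on the update. In one variable it gives $g_j\to0$ directly. A convex polynomial of degree less than four with a bounded level set is a strictly convex quadratic. For such a function the DFP matrices and their inverses are bounded, whatever the step sizes (Fletcher [5]; see also [6]). Then $g_j's_j/(\|g_j\|\,\|s_j\|)$ is bounded away from zero, and (3.3) again gives $g_j\to0$. ∎

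We can now state the classification.

**Theorem 5.** Fix $(\beta_1,\beta_2)\neq(0,0)$ and the constants of Condition 2. The following statements are equivalent.

i) For every problem satisfying Assumption 1, every run with positive definite matrices and steps satisfying Condition 2 has $g_j\to0$.

ii) $\beta_1\ne0$ and $\beta_1\beta_2\ge0$.

When ii) fails, there is a $C^\infty$ counterexample in two variables in which $\sigma_j^*$ is accepted at every iteration and $\tau_j\to0$.

*Proof:* Statement ii) means that $c<0$ or $c=\infty$, and Theorem 1 then gives i). For $0<c<\infty$ apply Theorem 2 with $\bar\tau_j=\gamma^*/(j+1)$. For $c=0$ apply Theorem 3 with $m=0$. ∎
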